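# The Complexity of Node Counting with Discounted Lookahead on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting can be very slow on undirected graphs, and the obvious remedy is to let it plan ahead. We study an agent that gives a state visited $u$ times the bonus $u^{-p}$, treats unvisited states optimistically, and computes before every move a plan with the largest discounted sum of bonuses. For every fixed discount factor $0<\gamma<1$, every $p>0$ and every $0<\epsilon<1$, we construct undirected trees of depth $D$ with $O(D^{1+\epsilon})$ states on which this agent, with worst-case tie-breaking, executes $\Omega(\gamma^{-(1-\epsilon)D/p})$ actions. Up to $\epsilon$, the exponent matches an upper bound that holds for all directed graphs. We also show that the same planner is polynomial on all undirected graphs, for every fixed $\gamma$ and $p$, if it counts actions instead of states.

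## 1 Introduction

Node Counting explores an unknown graph by always moving to a least visited successor [Thrun, 1992]. Its relative Edge Counting always executes a least executed action. On undirected graphs Edge Counting is polynomial [Koenig and Simmons, 1996], but Node Counting can need $n^{\Omega(\sqrt n)}$ actions on trees with $n$ states [Koenig and Szymanski, 1999; Koenig et al., 2001]. A similar construction appears in [Akash et al., 2016].

Both methods look only one step ahead. Reinforcement learning instead turns counts into reward bonuses and maximizes their discounted sum, so that rarely visited regions attract the agent from a distance. The bonuses studied in theory are typically $1/\sqrt u$ [Strehl and Littman, 2008] or roughly $1/u$ [Kolter and Ng, 2009], where $u$ counts the executions of an action. Large-scale systems often count visits to states instead [Bellemare et al., 2016; Tang et al., 2017]. The usual guarantees concern discounted return and give no polynomial bound on the time to reach a goal far beyond the horizon $H=1/(1-\gamma)$. This leaves two questions about undirected graphs, to which we know of no earlier answer. Does planning repair Node Counting? Does it preserve the efficiency of Edge Counting?

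In this paper, we show that the first answer is no and the second is yes. Fix $0<\gamma<1$ and $p>0$. With state counts, exact planning reaches a goal within $O(nD\gamma^{-D/p})$ actions in every domain of depth $D$ (Theorem 1). With worst-case tie-breaking, undirected trees of almost linear size attain this exponent up to a factor $1-\epsilon$ (Theorem 2). Thus, undirectedness does not improve the exponential rate at all. With action counts, the complexity on undirected graphs with $e$ actions is $O(e^2D^2H\log(eH))$, however ties are broken (Theorem 3).

Our trees borrow from [Koenig and Szymanski, 1999] a path of subroots with leaves, and the use of slowly decreasing numbers of leaves to turn the agent around. Their analysis does not carry over, because a planner looks past a frequently visited subroot. Our edge-by-edge treatment of last crossings resembles the Ray–Knight method for self-repelling walks [Tóth, 1995].

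A domain has $n$ states, $e$ deterministic actions, a start state and a nonempty set of goal states. Every state has an action, and a goal can be reached from every state. The *depth* $D$ is the largest distance from a state to the nearest goal. An undirected domain is a simple graph with two opposite actions per edge. Complexity is the number of actions executed until a goal is reached, in the worst case over all ways of breaking ties.

> Initially, $u(s)=0$ for all states $s$.
>
> 1. $s:=$ the start state.
> 2. If $s$ is a goal, stop.
> 3. $u(s):=u(s)+1$.
> 4. Compute the solution $V$ of
> $$V(x)=\begin{cases}2H&\text{if }u(x)=0,\\ u(x)^{-p}+\gamma\max\{V(y): y\text{ is a successor of }x\}&\text{otherwise.}\end{cases}$$
> 5. Move to a successor of $s$ with the largest value $V$, and call it $s$.
> 6. Go to 2.
>
> **Figure 1:** Node Counting with Lookahead

Figure 1 shows the method. It needs to know only the successors of visited states. Unvisited states get an optimistic value, as in [Brafman and Tennenholtz, 2002], which exceeds the value of every visited state. The right-hand side in Line 4 is a monotone contraction, so $V$ is unique and never increases during a run. For $\gamma=0$, the method is Node Counting on undirected graphs.

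Throughout, we write
$$\mu=\gamma^{-1/p},\qquad c=\ln\frac1\gamma,\qquad \phi(k)=\ln\frac{k^p+\gamma}{\gamma k^p+1}.$$
The function $\phi$ is increasing, satisfies $\phi(1/k)=-\phi(k)$, and tends to $c$ as $k\to\infty$.

## 2 Complexity of Node Counting with Lookahead

In this section, $0<\gamma<1$ and $p>0$ are fixed, and all constants may depend on them.

We begin with the upper bound. Let move $t$ lead from $s_t$ to $s_{t+1}$, let $V_t$ be the values used to choose it, and put $\Delta_t=\ln V_t(s_{t+1})-\ln V_t(s_t)$. If all values stay between $2H\exp(-\ell)$ and $2H$, then
$$|\Delta_t|\le\ell\qquad\text{and}\qquad\sum_{t=1}^{T}\Delta_t\le(n+1)\ell\quad\text{for every }T.\tag{1}$$
Indeed, the sum equals $\ln V_T(s_{T+1})-\ln V_1(s_1)$ plus the terms $\ln V_t(s_{t+1})-\ln V_{t+1}(s_{t+1})$ for $t<T$. The terms that belong to any one state add up to at most $\ell$.

**Theorem 1** *In every domain, Node Counting with Lookahead reaches a goal after $O(nD\mu^D)$ actions.*

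**Proof:** Goals are unvisited, so all values are at least $2H\gamma^D$, and (1) holds with $\ell=cD$. If $u(s_t)\ge\mu^D$, then $u(s_t)^{-p}\le\gamma^D\le(1-\gamma)V_t(s_{t+1})/2$, and therefore $\Delta_t\ge\ln(2/(1+\gamma))>0$. There are at most $n\mu^D$ other moves, and each has $\Delta_t\ge-cD$. The claim follows from (1). ∎

For the lower bound, consider a path of *subroots* $g_1,\dots,g_{D-1}$, where $g_i$ has $k_i$ leaves. The start is $g_1$ and the goal is one of its leaves, so the depth is $D$. The direction of increasing indices is *down*, and the other direction is *up*. All $k_i$ are so large that $\phi(k_i)\ge c/2$.

The path consists of a *ramp*, on which $k_{i+1}=k_i-2$, followed by a *tail*. The ramp begins with $g_1$ and then $M+1$ *blocks* $B_0,\dots,B_M$ of equal length, where $M$ is even. It continues beyond these blocks. The ramp has constant size and forces the counts above a given constant. Each subroot of the tail then multiplies them by almost $\mu$.

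We prescribe the tie-breaking only during *pass zero*, in which the agent walks from $g_1$ to $g_{D-1}$. At $g_1$ and in the blocks with odd index, it skips the leaves. At all other subroots it visits each leaf once and then moves down. These choices are legal because all unvisited states have the same value.

After pass zero, the agent leaves a subroot for another subroot only if all of its leaves have been visited. Once back at $g_1$, it finds the goal without returning to $g_2$.

Let $w_i$, the *w-value* of $g_i$, be the smallest u-value among its leaves. When the agent enters a leaf, it chooses a least visited one, so every leaf of $g_i$ has u-value $w_i$ or $w_i+1$. We call $g_i$ *even* if all its leaves have the same u-value. Let $x_i$ count the entries into $g_i$ from other subroots. For $i\ge2$, the value $u(g_i)$ is $x_i$ plus the sum of the u-values of its leaves, whenever the agent is not at one of these leaves. In particular, $u(g_i)\ge k_iw_i$.

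From now on, "value" refers to $v=(1-\gamma^2)V$, which is at most $4$. On this scale, the walk $y,x,y,x,\dots$ has value $u(y)^{-p}+\gamma u(x)^{-p}$. The first lemma describes one move between subroots.

**Lemma 1** *There is a constant $N^*$ with the following property. Suppose that, after pass zero, the agent moves from $g_i$ to a subroot of value $z$, and let $N=w_i$. Then $z\ge N^{-p}$, and until the agent returns to $g_i$,*
$$\ln z-\ln v(g_i)\ge\phi(k_i).$$
*If $N\ge N^*$, then also $z\le2(N-1)^{-p}$, and during the same time*
$$\ln z-\ln v(g_i)\le\phi(k_i)+N^{-1/2}.$$

**Proof:** Let $k=k_i$ and $h=u(g_i)\ge kN$. The agent could have entered a leaf, so
$$z\ge N^{-p}+\gamma h^{-p}\ge(k^p+\gamma)h^{-p}.$$
Hence $v(g_i)=(1-\gamma^2)h^{-p}+\gamma z\le z\exp(-\phi(k))$. Values never increase, so the first part follows.

Now let $N\ge2$. When the agent last entered a leaf of $g_i$, that leaf had u-value at least $N-1$, and $u(g_i)$ was at least $k(N-1)$. The leaf was a best successor, so its value was that of alternating between it and $g_i$. Consequently,
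$$z\le(1+\gamma k^{-p})(N-1)^{-p}.\tag{2}$$

By the first part, the values of the subroots entered in successive crossings of one edge after pass zero fall by a factor of at least $\exp(c/2)$. Every move out of $g_i$ so far has entered a state of value at least $z\ge N^{-p}$. Thus $x_i=O(\ln N)$ and $h\le k(N+O(\ln N))$. Until the agent returns, we therefore have
$$v(g_i)\ge h^{-p}+\gamma N^{-p}\ge(k^{-p}+\gamma)(N+O(\ln N))^{-p}.$$
Together with (2), this gives $\ln z-\ln v(g_i)\le\phi(k)+O(N^{-1}\ln N)$. ∎

While the counts are small, the error in Lemma 1 can be much larger than $c$, and we need an exact description instead. Let
$$\Lambda(N)=\lceil\mu N\rceil,\qquad a_0=1,\qquad a_{j+1}=\Lambda(a_j).$$
An interval of subroots is *smooth with base $N\ge1$* if its subroots are even and satisfy $x_i\le3N$, and their w-values lie in $[N,\Lambda(N)]$ and are nondecreasing in $i$. The agent is *outside* an interval if it is at none of its subroots or their leaves.

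**Lemma 2** *For all $A$ and $K$ there are $R\ge1$ and $k^*$ with the following property. Let $I$ be an interval of more than $2R$ subroots on which $k_i\ge k^*$ and $|k_{i+1}-k_i|\le K$. Let $I'$ be $I$ without $R$ subroots at either end. Suppose that the agent is outside $I$, that $I$ is smooth with base $N$, and that $\Lambda(\Lambda(N))\le A$. Suppose also that $I$ lies in the ramp or that all its w-values equal $N$.*

*If the agent later enters $I'$, it passes through $I'$ without turning, and afterwards $I'$ is smooth with base $\Lambda(N)$. If the old w-values within distance $R$ of $g_i\in I'$ all equal $N'$, then the new w-value of $g_i$ is $\Lambda(N')$.*

**Proof:** Fix a best successor for every visited state, using the agent's actual choice at its current state. In a tree, following these choices gives a simple path that either stops at an unvisited state or then alternates forever on its last edge. We call such walks *plans*. The value of a plan is counted from its first move. Thus the agent always makes the first move of a plan of largest value.

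Consider a plan that starts at $g_i$, walks $l\le R$ steps within $I$ to $g_j$, and alternates between $g_j$ and a least visited leaf. We allow $l=0$, and we call $\mu^lw_j$ the *weight* of the plan. Its value is
$$(\mu^lw_j)^{-p}+O\big((k^*)^{-p}\big),$$
where the second term is the contribution of the subroots. A plan that alternates between two subroots of $I$, or that continues beyond its first $R$ subroots after passing them within $I$, has value at most $4\gamma^R+O((k^*)^{-p})$. We give such plans infinite weight.

Choose $R$ with $4\gamma^R\le(2A)^{-p}$. Only finitely many weights are at most $2A$. So, for large $k^*$, a plan of weight at most $A$ is strictly better than every plan of larger weight. We use two rules, for $W\le A$.

(a) If the agent moves from $g_i$ to a subroot and all plans in that direction have weight at least $W$, then $w_i\ge W$. Otherwise a leaf of $g_i$ would be better.

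(b) Suppose that $w_i\ge W$, and that a plan of weight $W$ leads to $g_j\ne g_i$ with $u(g_j)\le(k_j+3)w_j$. Then the agent does not enter a leaf of $g_i$. Indeed, the leaf plan has value at most $W^{-p}(1+\gamma k_i^{-p})$, and the other plan has value at least $W^{-p}(1+\gamma^{-1}(k_j+3)^{-p})$. The latter is larger, since $k_j+3\le k_i+RK+3<\mu^2k_i$ for large $k^*$.

Now consider the first arrival at some $g_i\in I'$. The subroots ahead are unchanged, so the smallest weight $W_i$ of a forward plan satisfies $\mu N\le W_i\le\mu\Lambda(N)$. The agent has left each of the $R$ subroots behind it in the forward direction. By (a), their w-values are at least $\Lambda(N)$. Hence all backward plans have weight at least $\mu\Lambda(N)$. A backward plan can therefore compete only if $W_i=\mu\Lambda(N)$ and it leads to the adjacent subroot, whose w-value must be $\Lambda(N)$. We exclude a turn in this situation.

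*The agent moves down.* Then $W_i=\mu w_{i+1}$, so $w_{i+1}=w_{i-1}=\Lambda(N)$, and $I$ lies in the ramp. We have
$$u(g_{i+1})\le(k_{i+1}+3)\Lambda(N)<k_{i-1}\Lambda(N)\le u(g_{i-1}),$$
so the forward plan is strictly better.

*The agent moves up.* Then $w_i\ge w_{i-1}\ge W_i/\mu=\Lambda(N)$ on arrival. When the agent left $g_{i+1}$, all forward plans thus had weight at least $\mu\Lambda(N)$. By (a), $w_{i+1}>\Lambda(N)$, so the situation does not arise.

The agent therefore does not turn. By (a) and (b), it visits leaves exactly until $w_i\ge W_i$. Since the old $w_i$ is at most $\Lambda(N)\le\lceil W_i\rceil$, it leaves $g_i$ even and with w-value $\lceil W_i\rceil$. The numbers $W_i$ are minima of shifted multiples of a nondecreasing sequence, so they are nondecreasing in $i$. Finally, $x_i\le3N+1\le3\Lambda(N)$. All claims follow. ∎

After such a pass the agent is outside $I'$, so the lemma can be applied again. We use this to analyze the blocks.

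**Lemma 3** *Let $R$ be given by Lemma 2 for $A=a_{M+2}$ and $K=2$, and let the blocks have length $2(M+1)R+1$. If their subroots have sufficiently many leaves, then the middle subroot of $B_M$ has w-value at least $a_M$ at the end of the run.*

**Proof:** Let $B$ be a block and $B'$ the next block down. We claim that at some moment:

- the interval $B\cup B'$, without $R$ subroots at either end, is smooth with base 1, and the agent is outside it;
- except for $R$ subroots at either end of each block, the w-values are $a_0$ on $B$ and $a_1$ on $B'$.

A skipped subroot that has not been revisited has u-value 1 and an unvisited neighbor. Its value is $(1+\gamma)^2$. Every visited state that lacks one of these two properties has a smaller value. Hence, on its first return to a skipped block, the agent visits each leaf once and moves straight up to the top subroot of the block.

*Case 1: $B$ was skipped.* After pass zero, $B'$ is smooth with all w-values equal to 1. By Theorem 1 the agent comes back. By Lemma 2, it walks up to the top $R$ subroots of $B'$ and leaves w-values $a_1$ behind.

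Consider one of these $R$ subroots, $g_i$, at distance $l$ from $B$. The best plan that enters $B$ has value $\gamma^{l-1}(1+\gamma)^2$ plus the contribution of the $l-1$ subroots in between. Give it weight $\mu^l\nu$, where $\gamma\nu^{-p}=(1+\gamma)^2$. Note that $\mu\nu<1$. With sufficiently many leaves, these finitely many additional weights are also compared correctly.

The smallest forward weight is $W=\min(\mu,\mu^l\nu)$, and all backward weights are at least $\mu$. If $W=\mu$, then the preceding subroot also had smallest forward weight $\mu$ and now has w-value $a_1>1$. So all backward weights exceed $W$, and the agent does not turn.

We check that it leaves as soon as $w_i\ge W$. The only case not covered by the comparison of weights or by (b) is $w_i=\mu^l\nu$. Then $\gamma^{l-1}(1+\gamma)^2\le1$. The intermediate subroots have u-values $k_j+1$. As $k_i\to\infty$, they contribute
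$$(1+o(1))(1+\gamma)(1-\gamma^{l-1})k_i^{-p}\ \ge\ (1+o(1))\Big(1+\gamma-\frac1{1+\gamma}\Big)k_i^{-p}$$
to the forward plan. This exceeds the contribution of $g_i$ to its leaf plan, which is at most $\gamma k_i^{-p}$. Thus $g_i$ is left even, with w-value $\lceil W\rceil$ and $x_i=2$. These w-values are nondecreasing in $l$. The claim holds when the agent reaches the top subroot of $B$.

*Case 2: $B'$ was skipped.* Consider the moment at which the agent has returned to the top subroot $g_i$ of $B'$ and has visited each of its leaves once. All subroots of $B\cup B'$ are even, with w-value 1 and $x_j\le2$. The smallest weight is $\mu$ in both directions, and $u(g_{i+1})=k_{i+1}+2<u(g_{i-1})$. So the agent raises $w_i$ to $a_1$ and turns down.

At the following subroots, all backward weights are at least $\mu^2$. The agent therefore continues down and leaves each subroot even, with w-value $a_1$ and $x_j\le3$. The claim holds when it reaches the bottom $R$ subroots of $B'$.

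Now apply Lemma 2 repeatedly. After $j\le M$ further passes, the middle subroots of $B$ and $B'$ have w-values $a_j$ and $a_{j+1}$, and they are not visited between passes. Suppose that the middle subroot of $B_b$, where $b<M$, ends with w-value at least $a_b$. Then at least $b$ such passes occur, and the middle subroot of $B_{b+1}$ ends with w-value at least $a_{b+1}$. The supposition holds for $b=0$, so the lemma follows by induction. ∎

The last lemma selects the numbers of leaves in the tail.

**Lemma 4** *Let $0<\delta<c$, and let $r\ge1$ be an integer. There are $C>0$ and $K$ such that the following holds for $\kappa(t)=\lceil Ct^{1/(p+r)}\rceil$. For every fixed $b$, all sufficiently large $t$ and all $k'\ge\kappa(t)-1$, there is an integer $k\in[\kappa(t),\kappa(t)+K]$ for which some integer multiple of $\phi(k')+\phi(k)$ lies in $[t-b-\delta,\,t-b]$.*

**Proof:** Let $F(k)=(t-b)/(\phi(k')+\phi(k))$. It suffices to make the fractional part of $F(k)$ at most $\delta/(2c)$.

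As a function of $k^{-p}$, $\phi$ is analytic at 0 with nonzero derivative. Hence, as $t\to\infty$, the quantity $F^{(r)}(\kappa(t))/r!$ tends to $\alpha=\alpha_0C^{-p-r}$, where $\alpha_0\ne0$ depends only on $\gamma$, $p$ and $r$. Moreover, $F^{(r+1)}$ tends to 0 uniformly on $[\kappa(t),\infty)$. Both limits are uniform in $k'$. Choose $C$ so that $\alpha$ is irrational. For fixed $K$, Taylor's theorem gives $F(\kappa(t)+x)=P(x)+o(1)$ on $0\le x\le K$, where $P$ is a polynomial of degree $r$ with leading coefficient $\alpha$.

By Weyl's theorem [Weyl, 1916], the sequence $P(0),P(1),\dots$ is equidistributed modulo 1, uniformly over all real polynomials of degree $r$ with the fixed irrational leading coefficient $\alpha$. So one $K$ ensures that some $P(x)$ with integer $0\le x\le K$ has fractional part in $[\delta/(8c),3\delta/(8c)]$. ∎

We now combine the four lemmas.

**Theorem 2** *Let $0<\gamma<1$, $p>0$ and $0<\epsilon<1$. For every sufficiently large $D$, there is an undirected tree of depth $D$ with $O(D^{1+\epsilon})$ states on which Node Counting with Lookahead executes at least $\mu^{(1-\epsilon)D}$ actions, if ties in pass zero are broken as described above. Later ties may be broken arbitrarily.*

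**Proof:**

**Part 1: The parameters.** Let $\delta=\epsilon c/10$, take an integer $r\ge1/\epsilon$, and obtain $\kappa$ and $K$ from Lemma 4. We choose the remaining constants in the following order.

First, choose an odd $m_0$ and put $\lambda=p\ln(\mu a_{m_0-1})$. Take $m_0$ so large that the numbers $N_j=\exp((\lambda-\delta+jc/2)/p)$ satisfy
$$N_0\ge N^*\qquad\text{and}\qquad\sum_{j\ge0}N_j^{-1/2}\le\delta.$$
Let $R_0$ and $k^*$ be given by Lemma 2 for $A=a_{m_0+1}$ and $K+2$.

Second, choose $t_0\ge\lambda+2c$ so large that, for all $t\ge t_0$, Lemma 4 applies with $b=\lambda+c+3\delta$ and $\kappa(t+c)\le\kappa(t)+1$. Require also that every $k\ge\kappa(t_0)$ satisfies
$$k\ge k^*,\qquad\phi(k)\ge c-\delta,\qquad\ln(1+k^{-p}/\gamma)\le\delta.$$

Third, let $J=\lceil t_0/c\rceil$, and choose an even $M>m_0R_0$ with $a_M\ge N^*$ and
$$p\ln(a_M-1)-\ln2\ge\lambda+2Jc+\delta.\tag{3}$$
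Let the ramp end at a subroot $g_{i_0}$ with $\kappa(t_0)$ leaves. Make it so long that its blocks have enough leaves for Lemma 3. None of these constants depends on $D$.

Finally, we define the tail. Write $\pi_i=\phi(k_i)+\phi(k_{i+1})$, so that $2c-2\delta\le\pi_i\le2c$. For $i=i_0,i_0+1,\dots$, put
$$\tau_i=t_0+(i-i_0)(c-7\delta).$$
Use Lemma 4 to choose $k_{i+1}\in[\kappa(\tau_i),\kappa(\tau_i)+K]$ so that
$$\tau_i-c-4\delta\le\lambda+j\pi_i\le\tau_i-c-3\delta\quad\text{for some integer }j.\tag{4}$$
Throughout the tree, $k_i\ge\kappa(t_0)$ and $|k_{i+1}-k_i|\le K+2$. The tree has $O(D^{1+\epsilon})$ states.

**Part 2: The crossings of one edge.** After pass zero, the interval from the top of $B_M$ to $g_{D-2}$ is smooth, with all w-values equal to 1. Remove $m_0R_0$ subroots at either end and call the rest the *core*. Consider a core edge $g_ig_{i+1}$. Number its crossings from zero, so that the odd crossings go up. Let $z_m$ be the value of the subroot entered in crossing $m$, at the moment it is chosen.

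By Lemma 2, a crossing with $1\le m\le m_0$ follows the plan that alternates between the next subroot and one of its leaves. That subroot has w-value $a_{m-1}$. Hence
$$\gamma a_{m-1}^{-p}\le z_m\le(\gamma+\kappa(t_0)^{-p})a_{m-1}^{-p}.$$
It follows that $-\ln z_m\le\lambda$ for these $m$, and $-\ln z_{m_0}\ge\lambda-\delta$.

By Lemma 1, each later crossing increases $-\ln z_m$ by at least $c/2$. The subroot left in crossing $m_0+j$ therefore has w-value at least $N_j$. By Lemma 1 again, the increases are alternately $\phi(k_{i+1})$ and $\phi(k_i)$, up to nonnegative errors whose sum is at most $\delta$.

Let $\theta_i=-\ln z_m$ for the last crossing of the edge. This crossing goes up, so $m$ is odd. We have shown that
$$\theta_i>\lambda\quad\text{implies}\quad|\theta_i-\lambda-j_i\pi_i|\le\delta\ \text{ for some integer }j_i.\tag{5}$$

Consecutive edges satisfy
$$\theta_{i-1}\ge t_0\quad\text{implies}\quad\theta_i\ge\theta_{i-1}-c-\delta>\lambda.\tag{6}$$
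To see this, consider the last move from $g_i$ to $g_{i-1}$. At that moment,
$$\gamma w_{i+1}^{-p}\le v(g_{i+1})\le\exp(-\theta_{i-1}),$$
so $w_{i+1}\ge N_0$. Lemma 1, applied to the last move out of $g_{i+1}$, gives $-\ln v(g_{i+1})\le\theta_i+c+\delta$. This proves (6).

**Part 3: The ramp.** The edge leading up from the middle subroot of $B_M$ lies in the core. By Lemmas 3 and 1, its $\theta$ is at least the left-hand side of (3). Its integer in (5) is therefore at least $J$.

Suppose that $j_{i-1}\ge J$ and that $g_{i+1}$ still lies in the ramp. Then $\theta_{i-1}\ge\lambda+J\pi_{i-1}-\delta\ge t_0$, and $\pi_{i-1}\ge\pi_i>c+3\delta$. By (6),
$$\theta_i\ge\lambda+J\pi_i-c-2\delta>\lambda+(J-1)\pi_i+\delta.$$
By (5), $j_i\ge J$. Induction down the ramp gives $\theta_{i_0-1}\ge t_0=\tau_{i_0}$.

**Part 4: The tail.** Suppose that $i\ge i_0$, that $\theta_{i-1}\ge\tau_i$, and that $g_{i+1}$ lies in the core. With $j$ as in (4), inequality (6) gives
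$$\theta_i\ge\tau_i-c-\delta>\lambda+j\pi_i+\delta.$$
Hence $j_i\ge j+1$, and
$$\theta_i\ge(\tau_i-c-4\delta)+(2c-2\delta)-\delta=\tau_{i+1}.$$

The last core edge therefore has $\theta\ge(c-7\delta)D-O(1)$. By Lemma 1, its lower subroot has w-value at least
$$\exp(\theta/p)=\Omega\big(\mu^{(1-0.7\epsilon)D}\big).$$
For large $D$, this exceeds $\mu^{(1-\epsilon)D}$. ∎

Since $\epsilon$ is arbitrary, the complexity on undirected graphs with at most $n$ states lies between $2^{n^{1-o(1)}}$ and $2^{O(n)}$.

## 3 Complexity of Edge Counting with Lookahead

We now change only what is counted. Let $u(s,a)$ be the number of executions of action $a$ in state $s$. Define $V(s)=\max_aQ(s,a)$, where
$$Q(s,a)=\begin{cases}2H&\text{if }u(s,a)=0,\\ u(s,a)^{-p}+\gamma V(succ(s,a))&\text{otherwise,}\end{cases}$$
and $succ(s,a)$ is the resulting state. *Edge Counting with Lookahead* solves these equations before every move, executes an action with the largest Q-value, and increments its count. Again the values never increase, so (1) applies.

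**Theorem 3** *Let $0\le\gamma<1$ and $p>0$. In every undirected domain, however ties are broken, Edge Counting with Lookahead reaches a goal after $O(e^2D^2H\log(eH))$ actions. The implied constant depends only on $p$.*

**Proof:** Consider the first $T\ge3$ moves of a run. All constants in this proof depend only on $p$. Differentiation shows that
$$\frac{p}{2Hk^p}\le\frac{d\phi}{d\ln k}\le\frac pH\qquad\text{for }k\ge1.\tag{7}$$

**Part 1: A potential function.** Call a move *regular* if both its action and the opposite action have been executed before. If the opposite action has not been executed, then the next move, if there is one, executes some action for the first time. So at most $2e+1$ moves are irregular. All values are at least $HT^{-p}$, and $n\le e$. By (1), the sum of $\Delta_t$ over the regular moves up to any time is at most $O(e\ln T)$.

Consider a regular move from $x$ to $y$. Let $i$ and $j$ be the counts of its action and of the opposite action before the move. Then
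$$V(x)=i^{-p}+\gamma V(y),\qquad V(y)\ge j^{-p}+\gamma V(x).$$
Thus $V(y)\ge(j^{-p}+\gamma i^{-p})/(1-\gamma^2)$, and
$$\Delta_t=-\ln\Big(\gamma+\frac{i^{-p}}{V(y)}\Big)=\phi(i/j)+\sigma_t\qquad\text{with }\sigma_t\ge0.\tag{8}$$

Give an edge whose two counts are $i\ge j\ge1$ the potential
$$\Psi=\sum_{l=j}^{i-1}\phi(i/l)\ge0,$$
and give it potential 0 if one count is zero. A regular move with counts $i,j$ as in (8) increases the potential by at most $\phi(i/j)+p/i$:

- If $i<j$, the term $\phi(j/i)=-\phi(i/j)$ disappears.
- If $i\ge j$, the new potential is
$$\phi\Big(\frac{i+1}j\Big)+\sum_{l=j}^{i-1}\phi\Big(\frac{i+1}{l+1}\Big)\le\phi(i/j)+\frac pi+\Psi.$$

The terms $p/i$ add up to $O(e\ln T)$.

An irregular move changes a potential only when the second action of an edge is first executed. The new potential is at most $p\ln T$ times the number of earlier moves on that edge, all of which were irregular. These changes also add up to $O(e\ln T)$. Hence there is a number $E=O(e\ln T)$, which we take to exceed $2e+1$, such that at all times
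$$\sum_{\text{edges}}\Psi+\sum_{\text{regular moves so far}}\sigma_t\le E.\tag{9}$$

**Part 2: Opposite actions have similar counts.** Let $0<\eta\le1/(4p+4)$ and $L=C_1HE/\eta^2$, where $C_1$ is a large constant. We claim that, whenever an action has count $i\ge L$, the opposite action has count $j\ge(1-\eta)i$.

First, $j\ge1$, because $i>2e+1$. If $j<(1-\eta)i$, then the potential of the edge contains at least $\eta i/4$ terms with $l\le(1-\eta/2)i$. By (7), each of them is $\Omega(\eta/H)$. For large $C_1$, this contradicts (9).

**Part 3: Adjacent edges have similar counts.** Suppose that the action from $x$ to $y$ has count $N\ge2L$ after $T$ moves. At least $\eta N/2$ of its executions had $i\ge(1-\eta)N\ge L$. They were regular, and by (9) one of them has $\sigma_t\le\eta/H$. For this move, Part 2, (7) and (8) give $\Delta_t\le(2p+1)\eta/H$. Therefore,
$$\frac{i^{-p}}{V(y)}=\exp(-\Delta_t)-\gamma\ge\frac{1-(2p+1)\eta}{H}.$$
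For sufficiently small $\eta$, this means that $V(y)\le H(N')^{-p}$, where $N'=(1-C_2\eta)N\ge L$ and $C_2$ is a constant.

If both counts of some edge at $y$ were smaller than $N'$, then alternating on that edge would give $V(y)>H(N')^{-p}$. This includes the case of a zero count, which has the optimistic value $2H$. So one count of every edge at $y$ is at least $N'$. By Part 2, both are at least $(1-C_3\eta)N$, for a constant $C_3$.

Enlarge $C_3$ so that $\eta=1/(2C_3D)$ is small enough for the preceding argument. Suppose that some action has count at least $4L$. Apply Part 3 along a shortest path from its endpoint to a goal. Since $(1-1/(2D))^D\ge1/2$, all counts on this path are at least $2L$. But an action that enters a goal is executed at most once.

Hence $T\le4eL=O(e^2D^2H\ln T)$. Since $D\le e$, this implies the theorem. ∎

## 4 Conclusion

For power-law bonuses and any fixed discount factor $0<\gamma<1$, exact planning leaves the gap between Node Counting and Edge Counting on undirected graphs intact. With the bonus $1/\sqrt u$ and worst-case tie-breaking, counting states can cost $\gamma^{-(2-\epsilon)D}$ actions on trees of depth $D$ and almost linear size. Counting actions is polynomial on every undirected graph.

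The function $\phi$ appears in both proofs and explains the difference. A state with $k$ leaves is visited about $k$ times as often as they are, and so it forms a barrier of height $\phi(k)$ on the logarithmic scale of values. With action counts, the corresponding ratio is that between the two directions of an edge, and the agent's own choices drive it to 1.

The lower bound has two limitations. It chooses among unvisited states adversarially during pass zero, and its constants depend on $\gamma$, $p$ and $\epsilon$ in a way that we have not estimated. It remains open whether it holds with random tie-breaking, and whether $2^{n^{1-o(1)}}$ can be improved to $2^{\Omega(n)}$.
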